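# Distribution-Free Detection of Widespread Faults From Logarithmically Many Samples With Orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Orthogonality has been observed to improve fault detection (FD) by nonnegative matrix factorization (NMF). This article proves that it reduces the required training data exponentially, for faults that affect a fixed fraction of the variables. Call a fault visible to a basis if, however the coefficients are refitted, a fraction $\theta$ of the variables deviate by more than $a$ times their normal root-mean-square residual. A polynomial-time monitor is constructed whose false alarm rate is at most $\alpha$ for all exchangeable data. If second moments are finite, it detects, with any prescribed constant probability, each fault visible to some nonnegative orthogonal basis with $r$ columns. The number $n$ of training samples need only satisfy $\theta\min\{a^2,n\}\ge C\log(2r/\theta)/\alpha$. This condition does not involve the number $m$ of variables, the tails, or an eigengap. It is necessary up to a constant, for every monitor, when $\max\{1/r,r/m\}\le\theta\le1/4$ and $\alpha\le1/64$. Without orthogonality, order $r/(\alpha\theta)$ samples are necessary in that range. A version of the false alarm bound holds for arbitrary bounded sequences, with extra logarithmic factors. The main tool is a sharp entropy inequality, which also gives a lower bound for two-query approximate locally decodable codes that is exponential in the dimension.

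**Index Terms**—Distribution-free guarantee, fault detection (FD), non-Gaussian process, nonnegative matrix factorization (NMF), orthogonality constraint, sample complexity.

## I. INTRODUCTION

Data-driven fault detection (FD) learns the relations among process variables from fault-free records and raises an alarm when a new sample breaks them [1]. Nonnegative matrix factorization (NMF) was brought into this field to handle non-Gaussian processes [2]. Graph regularization and joint sparsity were added in [3]. Zhang, Xiu, and Zhang [4] then required the basis to be orthogonal. Their structured joint sparse orthogonal NMF (SJSONMF) improved average detection rates on chemical and bearing benchmarks.

The analysis in [4] concerns convergence to stationary points, and approximation algorithms for orthogonal NMF concern the reconstruction error [5]. Neither explains what orthogonality contributes to detection. Moreover, the basis and the control limits in [4] come from the same data, so an overfitted basis could cause frequent false alarms.

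Existing statistical results do not settle these questions. General sample bounds for matrix factorization grow with the number of entries of the basis [6]. Logarithmic bounds are known for dimension reduction in $k$-means [7] and for sign-constrained precision matrices [8], but they use Gaussian or sub-Gaussian concentration. Conformal calibration [9] controls the false alarm rate (FAR) under exchangeability alone, but does not say which faults will be found.

This article determines the effect of orthogonality without any tail assumption. The results concern faults that push a fraction $\theta$ of the variables beyond $a$ times their normal residual level (Definition 1). The main contributions are as follows.

1) It bounds the FAR of all nonnegative orthogonal factorizations simultaneously. For exchangeable data, the probability that any factorization with $r$ columns flags a fault-free sample is $O(\theta^{-1}\log(2r/\theta)(a^{-2}+n^{-1}))$.

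2) It gives a monitor that solves one transportation problem per sample and computes no factorization. For exchangeable data with finite second moments, it detects every fault visible to any such basis once $a^2$ and $n$ reach order $\log(2r/\theta)/(\alpha\theta)$.

3) It proves that both requirements are optimal up to constants when $\max\{1/r,r/m\}\le\theta\le1/4$ and $\alpha\le1/64$. Dropping orthogonality then raises the necessary sample size to order $r/(\alpha\theta)$.

4) It applies the method to two further problems. One is the monitoring of arbitrary bounded sequences. The other is the length of two-query approximate locally decodable codes, where the exponent in the general bound of Briët et al. [10] is improved from the square root of the dimension to the dimension.

*Notation:* $[m]=\{1,\dots,m\}$, $e_i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. For a matrix $X$, the $i$th row, the $t$th column, and the pseudoinverse are $X_{i\cdot}$, $X_{\cdot t}$, and $X^\dagger$. A nonnegative matrix is doubly substochastic if all its row and column sums are at most one. Entropy $\mathrm{Ent}$ and mutual information $\mathrm I$ are in nats. The convention $0/0=0$ is used, and $C$ denotes an absolute constant.

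## II. PRELIMINARY AND MODEL STRUCTURE

### A. Orthogonal NMF Basics

Let $X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ contain $n$ fault-free samples of $m$ variables. SJSONMF [4] solves

$$\min_{W,H}\ \tfrac12\|X-WH\|_F^2+\lambda\,\mathrm{tr}(HLH^T)\quad\text{s.t. } W\ge0,\ H\ge0,\ W^TW=I,\ \|H\|_{2,0}\le s, \tag{1}$$

where $L$ is a graph Laplacian and $\|H\|_{2,0}$ counts the nonzero rows of $H$.

Let $\mathbb O_r$ be the set of nonnegative matrices with $m$ rows and at most $r$ columns that satisfy $W^TW=I$. Each row of such a matrix has at most one nonzero entry. No other property of (1) will be used. The upper bounds therefore cover every choice of $\lambda$, $L$, and $s$, and every feasible point that a solver may return.

### B. Model Structure

**Definition 1:** Let $\theta\in(0,1]$, $a>0$, and $\sigma\in\mathbb R_+^m$. A vector $y$ is *$(\theta,a)$-far from $(W,\sigma)$* if, for every real coefficient vector $h$,

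$$\#\{i:\ |y_i-(Wh)_i|>a\sigma_i\}\ \ge\ \theta m. \tag{2}$$

This notion is used in two ways.

1) A factorization $(W,H)$ of the training data *flags* $y$ if (2) holds with the training residual levels $\sigma_i^2=\|(X-WH)_{i\cdot}\|^2/n$.

2) Let a fault-free sample $x$ have finite second moments. A fault $f\in\mathbb R^m$ is *$(\theta,a)$-visible to $W$* if $f$ satisfies (2) with the true residual levels $\sigma_i^2=\mathbb E\,(x-WW^\dagger x)_i^2$.

Condition (2) is a counting version of the squared prediction error test. The coefficients are refitted because a least-squares fit can spread one abnormal reading over many residuals. The process is not assumed to follow a factor model. A basis that fits poorly simply has large $\sigma_i$.

If $W$ and its true residual levels are fixed in advance, Markov's inequality shows that a fault-free sample satisfies (2) with probability at most

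$$1/(\theta a^2). \tag{3}$$

The question is how much (3) deteriorates when $W$ may be any element of $\mathbb O_r$ and the levels are computed from a short training record.

## III. MONITORING STATISTIC

### A. Pair Leverage

Two variables that load on the same column of $W\in\mathbb O_r$ are proportional up to their residuals. This is a parity relation [11] with two terms. Pairwise relations have also been used to monitor computing systems [12].

For a new sample $y$, define

$$\ell_{ij}(y\mid X)=\max_{\mathrm{supp}(c)\subseteq\{i,j\}}\ \frac{(c^Ty)^2}{(c^Ty)^2+\|X^Tc\|^2}\ \in[0,1]. \tag{4}$$

This is the squared length of the projection of $e_{n+1}$ onto the span of rows $i$ and $j$ of $[X,y]$. With $S=\{i,j\}$, it equals $y_S^T\big((XX^T)_{SS}+y_Sy_S^T\big)^\dagger y_S$.

### B. Aggregation

The largest of these numbers can equal one on most fault-free samples, so they are aggregated by a transportation problem. Set

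$$K=\lceil 6r/\theta\rceil,\qquad \Lambda=6\log_2(4K).$$

Let $\mathcal Z$ be the set of doubly substochastic $m\times m$ matrices whose entries are at most $K/m$. The monitoring statistic is

$$\Phi(y\mid X)=\frac1m\max_{Z\in\mathcal Z}\ \sum_{i,j}Z_{ij}\,\ell_{ij}(y\mid X). \tag{5}$$

The row and column constraints limit the influence of any one variable. The entrywise cap removes the dependence on $m$. Problem (5) is a minimum-cost flow problem and is solvable in strongly polynomial time [13].

### C. False Alarm Analysis

The first theorem is deterministic. It shows that few samples of any record can have a large statistic relative to the others. Its proof is in Appendix A.

**Theorem 1:** Let $Y$ be any real $m\times N$ matrix, and let $Y_{-t}$ be $Y$ with column $t$ deleted. Then

$$\sum_{t=1}^N\Phi(Y_{\cdot t}\mid Y_{-t})\le\Lambda. \tag{6}$$

The maximizer in (5) may be different for each $t$, yet the bound depends on neither $m$ nor $N$. The next theorem connects $\Phi$ with all the factorizations. Its proof is in Appendix B.

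**Theorem 2:** The following statements hold.

1) If some $(W,H)$ with $W\in\mathbb O_r$ flags $y$, then
$$\Phi(y\mid X)\ge\frac{\theta}{2}\cdot\frac{a^2}{a^2+n}.$$

2) If $x_1,\dots,x_n,x$ are exchangeable, then
$$\Pr\big(\text{some }(W,H)\text{ with }W\in\mathbb O_r\text{ flags }x\big)\le\frac{2\Lambda}{\theta}\Big(\frac1{a^2}+\frac1n\Big). \tag{7}$$

No moment of the data is assumed to exist in (7). Compared with (3), searching over all bases and reusing the training data cost a logarithmic factor and the term $1/n$.

**Remark 1:** It matters that orthogonality produces relations with only two terms. Index $m=2^d$ variables by $b\in\{0,1\}^d$, and take one sample $(b_kb_l)_b$ for each $k<l$. The alternating sum over four variables that differ only in bits $k$ and $l$ vanishes on every sample except that one. Each of the $\binom d2$ samples thus has leverage one on $m/4$ disjoint quadruples. For four-term relations the normalized total can therefore be of order $\log^2m$, whereas for disjoint pairs it is $O(\log m)$ by Lemma 2 below.

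## IV. DETECTION STRATEGY

### A. Detection Guarantee

Theorem 1 supplies a control limit that requires no density estimate.

---

**Algorithm 1** Detection by Pair Leverage

*Offline training*

1: Given $X$, $r$, $\theta$, and $\alpha\in(0,1)$, store $XX^T$.

2: Set $J=\Lambda/(\alpha(n+1))$.

*Online detecting*

3: For a new sample $y$, compute the leverages (4).

4: Solve (5), and raise an alarm if $\Phi(y\mid X)>J$.

---

All probabilities below include the randomness of the training record. The following theorem is proved in Appendix B.

**Theorem 3:** Let $x_1,\dots,x_n,x$ be exchangeable.

1) Algorithm 1 raises an alarm at $x$ with probability at most $\alpha$.

2) Suppose also that $\mathbb E\|x\|^2<\infty$, that $\beta\in(0,1)$, and that
$$\frac1n+\frac{16}{\beta a^2}\le\frac{\alpha\theta}{4\Lambda}. \tag{8}$$
If a fixed fault $f$ is $(\theta,a)$-visible to at least one $W\in\mathbb O_r$, then Algorithm 1 raises an alarm at $x+f$ with probability at least $1-\beta$.

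The basis in 2) may depend on the fault, and the algorithm never has to find it.

**Remark 2:** The limit $J$ can be replaced by conformal calibration [9]. Compute all $n+1$ terms of (6) for $[X,y]$. Raise an alarm if at most $\alpha(n+1)$ of them are at least $\Phi(y\mid X)$. This rule has FAR at most $\alpha$ by exchangeability. By (6), it alarms whenever Algorithm 1 does.

### B. Optimality and the Role of Orthogonality

A *monitor* is any rule, possibly randomized and of any computational cost, that maps $(X,y)$ to a decision. The following theorem is proved in Appendix C.

**Theorem 4:** Let $\alpha\le1/64$ and $r/m\le\theta\le1/4$, and let $\mathcal W$ be a class of bases. Suppose that a monitor has two properties whenever the samples are independent with a common, finitely supported law on $\mathbb R^m_+$. Its FAR is at most $\alpha$, and it detects with probability at least $1/2$ each fault that is $(\theta,a)$-visible to some $W\in\mathcal W$.

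1) If $\mathcal W=\mathbb O_r$, then
$$\theta\min\{a^2,n\}>\frac{\log_2(2r)}{1024\,\alpha}.$$

2) If $\mathcal W=\mathbb R_+^{m\times r}$, then, however large $a$ is,
$$\theta n>\frac{r}{512\,\alpha}.$$

When also $\theta\ge1/r$, we have $\Lambda=O(\log 2r)$. Theorem 3 with $\beta=1/2$ and Theorem 4 then locate the detection boundary for orthogonal NMF at

$$\theta\min\{a^2,n\}\asymp\frac{\log 2r}{\alpha}.$$

For classical NMF the necessary sample size is at least linear in $r$. The same holds for the unconstrained subspaces of principal component analysis, which form a larger class.

## V. APPLICATION TO ARBITRARY SEQUENCES

Plant data are often autocorrelated or drifting. Exchangeability can be replaced by a bound on the dynamic range, if the monitor is updated after each sample.

Let $x_1,\dots,x_N\in\mathbb R^m$ be any sequence, with each variable measured in units of its resolution. Put $X_t=[x_1,\dots,x_t]$. Call a time $t\ge2$ *flagged* if, for some $W\in\mathbb O_r$ and some $H$, the sample $x_t$ is $(\theta,a)$-far from $(W,\sigma)$ with

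$$\sigma_i^2=\frac{1+\|(X_{t-1}-WH)_{i\cdot}\|^2}{t-1}.$$

The added one is a resolution floor. In the statistic, it corresponds to prepending the identity matrix to the record.

**Theorem 5:** Let $\rho\ge2$ satisfy $1+\|(X_N)_{i\cdot}\|^2\le\rho^2$ for all $i$. Then

$$\sum_{t=1}^N\Phi\big(x_t\mid[I,X_{t-1}]\big)\le C\ln\rho\,\ln(K\rho). \tag{9}$$

Consequently, the fraction of flagged times is at most

$$\frac{2C\ln\rho\,\ln(K\rho)}{\theta}\Big(\frac1{a^2}+\frac1N\Big).$$

The proof is in Appendix D. For $b$-bit measurements one can take $\ln\rho=O(b+\ln N)$. The dependence on $r$ is still logarithmic.

## VI. APPLICATION TO APPROXIMATE CODES

Following [10], vectors $v_1,\dots,v_m\in\mathbb R^N$ form a *two-query $(\eta,\delta)$-approximate locally decodable code* if there are matchings $M_1,\dots,M_N$ on $[m]$ with two properties. First, $\sum_t|M_t|\ge\delta mN$. Second, for each $\{i,j\}\in M_t$, the span of $v_i$ and $v_j$ contains a unit vector whose $t$th coordinate is at least $\eta$. In FD terms, this is a record in which a typical sample has high leverage on many disjoint pairs.

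For exact codes ($\eta=1$), the length $m$ is exponential in $\delta N$ [14], [15]. Briët et al. [10] proved $m\ge2^{\Omega(\eta\delta\sqrt N)}$ in general, and obtained bounds exponential in $N$ in special cases. The inequality behind Theorem 1 removes those restrictions.

**Corollary 1:** Every two-query $(\eta,\delta)$-approximate locally decodable code satisfies $m\ge2^{\eta^2\delta N-2}$.

*Proof:* Apply Lemma 2 with both lists equal to $v_1,\dots,v_m$ and with $U^t$ the adjacency matrix of $M_t$. This gives $2\eta^2\delta mN\le2m\log_2(4m)$. $\square$

The exponent cannot be improved by more than a factor of two. Take $\{0,1\}^{N/k}$ and repeat each coordinate $k$ times. This code has $\eta^2=1/k$, $\delta=1/2$, and $m=2^{2\eta^2\delta N}$.

## VII. CONCLUSION

For faults that affect a fixed fraction of the variables, orthogonality lowers the worst-case training length of NMF-based FD from at least linear to logarithmic in the number of basis vectors. This holds for exchangeable data with finite second moments, and a polynomial-time monitor attains it.

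The results are theoretical, and the constants have not been optimized. They concern residuals, so they do not cover faults that only a $T^2$ statistic would reveal. For faults on very few variables, the factor $1/\theta$ makes the requirements large. When $r/m\le\theta<1/r$, a gap between $\log(2r/\theta)$ and $\log 2r$ remains.

## APPENDIX A
## PROOF OF THEOREM 1

For $w\in\mathbb R^N$, write $\gamma_t(w)=w_t^2/\|w\|^2$.

The following identity of Guo, Shamai, and Verdú [16] is used. Let $P$ be a random vector with finitely many values, let $\xi$ be an independent standard Gaussian vector, and put $G_s=\sqrt s\,P+\xi$. Then

$$\frac{d}{ds}\mathrm I(P;G_s)=\frac12\sum_t\mathbb E\,\mathrm{Var}(P_t\mid G_s).$$

Since $\mathrm I(P;G_s)$ increases from $0$ to $\mathrm{Ent}(P)$,

$$\int_0^\infty\sum_t\mathbb E\,\mathrm{Var}(P_t\mid G_s)\,ds=2\,\mathrm{Ent}(P). \tag{A1}$$

Bounding conditional variances by entropy in this way is familiar from stochastic localization [17], [18]. Here it is combined with a two-point bound that uses a different pairing for each coordinate. The Gaussian noise is only a device of the proof.

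### A. An Entropy Inequality

**Lemma 1:** Let $P$ be a random vector in $\mathbb R^N$ with finitely many values. For each $t\in[N]$, let $P^{(t)}$ be a random vector such that $(P,P^{(t)})$ and $(P^{(t)},P)$ have the same law. Then

$$\sum_{t=1}^N\mathbb E\,\gamma_t\big(P-P^{(t)}\big)\le\frac{\mathrm{Ent}(P)}{\ln2}.$$

*Proof:* Take $\xi$ independent of all these vectors. Fix $t$, and let $S$ be the unordered pair $\{P,P^{(t)}\}$. By the law of total variance,

$$\mathbb E\,\mathrm{Var}(P_t\mid G_s)\ge\mathbb E\,\mathrm{Var}(P_t\mid G_s,S).$$

Condition on $S=\{p,q\}$ with $p\ne q$. By symmetry, $P=p+B(q-p)$ for a fair bit $B$. The conditional variance of $P_t$ is therefore the fraction $\gamma_t(p-q)$ of the sum of the conditional variances of all coordinates. By (A1) for this two-point law, the expectation of that sum integrates to $2\ln2$. Hence

$$\int_0^\infty\mathbb E\,\mathrm{Var}(P_t\mid G_s)\,ds\ge2\ln2\cdot\mathbb E\,\gamma_t\big(P-P^{(t)}\big).$$

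Sum over $t$ and apply (A1) to $P$. $\square$

Equality holds when $P$ is uniform on $\{0,1\}^N$ and $P^{(t)}$ flips bit $t$. For subsets of the cube, the lemma gives the classical edge-isoperimetric inequality.

### B. From Differences to Leverages

Let $\ell_t(u,v)$ be the squared length of the projection of $e_t$ onto $\mathrm{span}\{u,v\}$.

**Lemma 2:** For any $K\ge1$, any $u_1,\dots,u_K,v_1,\dots,v_K\in\mathbb R^N$, and any doubly substochastic $K\times K$ matrices $U^1,\dots,U^N$,

$$\sum_t\sum_{k,l}U^t_{kl}\,\ell_t(u_k,v_l)\le2K\log_2(4K).$$

*Proof:* Scale the nonzero vectors to unit length. For unit vectors $u$ and $v$, the vectors $u-v$ and $u+v$ are orthogonal and have the same span as $u$ and $v$. Thus

$$\ell_t(u,v)=\gamma_t(u-v)+\gamma_t(u+v). \tag{A2}$$

If $u$ or $v$ is zero, (A2) holds with $\le$.

Choose one of the $4K$ labels $\pm u_k,\pm v_l$ uniformly, and let $P$ be its vector. For each $t$, give mass $U^t_{kl}/(8K)$ to each of the four ordered pairs of labels $(\pm u_k,\pm v_l)$ and to each of their reversals. Every label receives marginal mass at most $1/(4K)$. Put the remaining mass on the diagonal. This defines a symmetric pair $(P,P^{(t)})$ with

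$$\mathbb E\,\gamma_t\big(P-P^{(t)}\big)\ge\frac1{2K}\sum_{k,l}U^t_{kl}\,\ell_t(u_k,v_l).$$

Apply Lemma 1 with $\mathrm{Ent}(P)\le\ln(4K)$. $\square$

### C. Removing the Number of Variables

**Lemma 3:** Let $\ell^t_{ij}\ge0$ for $i,j\in[m]$ and $t\in[N]$. Suppose that

$$\sum_t\sum_{k,l}U^t_{kl}\,\ell^t_{i_kj_l}\le AK$$

for all lists $i_1,\dots,i_K,j_1,\dots,j_K\in[m]$ and all doubly substochastic $U^t$. Then all $Z^1,\dots,Z^N\in\mathcal Z$ satisfy

$$\frac1m\sum_t\sum_{i,j}Z^t_{ij}\ell^t_{ij}\le3A.$$

*Proof:* Draw the $2K$ indices independently and uniformly. Define

$$V^t_{kl}=\frac mKZ^t_{i_kj_l}\in[0,1],\qquad D^t_{kl}=V^t_{kl}+\sum_{l'\ne l}V^t_{kl'}+\sum_{k'\ne k}V^t_{k'l},\qquad U^t_{kl}=\frac{V^t_{kl}}{D^t_{kl}}.$$

The number $D^t_{kl}$ is at least the $k$th row sum and the $l$th column sum of $V^t$. Hence $U^t$ is doubly substochastic.

Given $i_k$ and $j_l$, each of the two sums in $D^t_{kl}$ has expectation at most one, because $Z^t$ is doubly substochastic. Jensen's inequality gives $\mathbb E[U^t_{kl}\mid i_k,j_l]\ge V^t_{kl}/3$. Therefore

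$$AK\ge\mathbb E\sum_{t,k,l}U^t_{kl}\ell^t_{i_kj_l}\ge\frac{K^2}{3}\cdot\frac mK\cdot\frac1{m^2}\sum_{t,i,j}Z^t_{ij}\ell^t_{ij}.\qquad\square$$

To prove Theorem 1, take $\ell^t_{ij}=\ell_t(Y_{i\cdot},Y_{j\cdot})=\ell_{ij}(Y_{\cdot t}\mid Y_{-t})$. Lemma 2 gives the hypothesis of Lemma 3 with $A=2\log_2(4K)$. Choosing each $Z^t$ to be a maximizer in (5) yields (6). $\square$

## APPENDIX B
## PROOFS OF THEOREMS 2 AND 3

Orthogonality enters through the following lemma.

**Lemma 4:** Let $W\in\mathbb O_r$, and let $y$ be $(\theta,a)$-far from $(W,\sigma)$. There is $Z\in\mathcal Z$ with $\sum_{i,j}Z_{ij}\ge\theta m/2$ such that, whenever $Z_{ij}>0$, some $c$ supported on $\{i,j\}$ satisfies

$$W^Tc=0,\qquad |c^Ty|>a\,\tau(c),\qquad\text{where }\tau(c)=\sum_k|c_k|\sigma_k. \tag{B1}$$

*Proof:* Fix a column $l$ of $W$, with support $S_l$ and positive entries $w_i$. For $i\in S_l$, the values of $h_l$ with $|y_i-w_ih_l|\le a\sigma_i$ form the interval

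$$[p_i,q_i]=\big[(y_i-a\sigma_i)/w_i,\ (y_i+a\sigma_i)/w_i\big].$$

Order the endpoints as $q_{(1)}\le q_{(2)}\le\cdots$ and $p_{(1)}\ge p_{(2)}\ge\cdots$. Let $u_l$ be the number of indices $k$ with $q_{(k)}<p_{(k)}$. These indices form an initial segment.

Let $A_l$ index the $u_l$ smallest right endpoints, and let $B_l$ index the $u_l$ largest left endpoints. Then $q_i<p_j$ for all $i\in A_l$ and $j\in B_l$. Hence $A_l$ and $B_l$ are disjoint, and $c=e_j/w_j-e_i/w_i$ satisfies (B1).

Disjointness gives $u_l<|S_l|$. The point $h_l=q_{(u_l+1)}$ is at least $p_{(u_l+1)}$, so it lies outside at most $2u_l$ of the intervals.

Let $S_0$ index the zero rows of $W$ with $|y_i|>a\sigma_i$. For $i\in S_0$, the vector $c=e_i$ satisfies (B1). The supports $S_l$ are disjoint, so (2) for the vector $h$ just constructed gives

$$|S_0|+2\sum_lu_l\ge\theta m.$$

Consider the squares $S_0\times S_0$, $A_l\times B_l$, and $B_l\times A_l$. There are at most $3r$ of them. Their row sets are disjoint, their column sets are disjoint, and their side lengths sum to at least $\theta m$.

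Discard the squares with side below $m/K$. Their sides sum to at most $3rm/K\le\theta m/2$. On each remaining square, let $Z$ equal the reciprocal of the side length, and let $Z$ vanish elsewhere. $\square$

*Proof of Theorem 2:*

1) Apply Lemma 4 with the training residual levels. For $c$ as in (B1),
$$\|X^Tc\|=\|(X-WH)^Tc\|\le\sqrt n\,\tau(c).$$
Thus $\ell_{ij}\ge a^2/(a^2+n)$ wherever $Z_{ij}>0$, and the claim follows from (5).

2) The statistic does not depend on the order of the training columns. By exchangeability, the $n+1$ terms of (6) for $[X,x]$ have the same law. Hence
$$\mathbb E\,\Phi(x\mid X)\le\frac{\Lambda}{n+1}. \tag{B2}$$
Markov's inequality and 1) give (7). $\square$

*Proof of Theorem 3:*

1) This is Markov's inequality applied to (B2).

2) Apply Lemma 4 to $f$ with the true residual levels. The resulting $Z$ and vectors $c$ are deterministic. Since $W^Tc=0$, Minkowski's inequality gives $\mathbb E(c^Tx)^2\le\tau(c)^2$.

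Call a pair in the support of $Z$ *good* if its vector $c$ satisfies

$$(c^Tx)^2+\frac1n\|X^Tc\|^2\le\frac{4\tau(c)^2}{\beta}.$$

Each pair fails to be good with probability at most $\beta/2$. By Markov's inequality, with probability at least $1-\beta$ the good pairs carry at least half the mass of $Z$, and hence mass at least $\theta m/4$.

Condition (8) implies $\beta a^2\ge16$. For a good pair, this gives $|c^Tx|\le a\tau(c)/2$. With $y=x+f$, it follows that $|c^Ty|>a\tau(c)/2$ and

$$\|X^Tc\|^2\le\frac{16n}{\beta a^2}(c^Ty)^2.$$

Using (8) once more,

$$\Phi(y\mid X)\ge\frac\theta4\Big(1+\frac{16n}{\beta a^2}\Big)^{-1}\ge\frac{\Lambda}{\alpha n}>J.\qquad\square$$

## APPENDIX C
## PROOF OF THEOREM 4

*Proof:* Both statements use the same testing argument. Put $p=8\alpha\le1/8$, and let $f_1,\dots,f_M$ be distinct nonzero vectors in $\mathbb R^m_+$. Let the law $\mu$ give mass $p/M$ to each $f_j$ and mass $1-p$ to zero. Let $\mu_j$ be obtained by moving the mass of $f_j$ to zero.

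Let $\varphi_j$ be the probability of an alarm at $y=f_j$ after training on $\mu$. The FAR under $\mu$ is at least $(p/M)\sum_j\varphi_j$, so $\varphi_j\le1/8$ for some $j$. Fix this $j$.

The fault-free part of a test sample is zero with probability at least $1-p$. Training records from $\mu$ and $\mu_j$ can be coupled to differ with probability at most $np/M$. The detection probability of the fault $f_j$ is therefore at most

$$\tfrac14\ \text{ under }\mu,\qquad \tfrac14+\tfrac{np}{M}\ \text{ under }\mu_j. \tag{C1}$$

Each construction below uses $\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$ disjoint groups of at most $4\theta m$ variables.

1) Let $d=\lfloor\log_2r\rfloor+1$ and $b=\lceil\theta m/2^{d-1}\rceil$. Each group contains $b$ variables for each word in $\{0,1\}^d$. Its size is $2^db\le2\theta m+2r\le4\theta m$.

For each group and each bit, take as a pattern the indicator of the variables in that group whose bit is one. Then $M\ge d/(8\theta)\ge\log_2(2r)/(16\theta)$.

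For the pattern $f_j$, divide its group into $2^{d-1}\le r$ classes by ignoring its bit. Let the columns of $W_j\in\mathbb O_r$ be the normalized indicators of these classes. For every $h$, at least $b$ variables in each class satisfy $|(f_j-W_jh)_i|\ge1/2$. That is at least $\theta m$ variables in total.

On this group, the residual of $f_j$ is $\pm1/2$, and the residual of every other pattern is zero. The residual levels there are $\sigma_i^2=p/(4M)$ under $\mu$ and $\sigma_i=0$ under $\mu_j$. Thus $f_j$ is $(\theta,a)$-visible to $W_j$ under $\mu$ if $a^2<M/p$, and under $\mu_j$ for every $a$.

If $\min\{a^2,n\}\le M/(8p)$, then (C1) gives a visible fault with detection probability at most $3/8$. Hence $\min\{a^2,n\}>M/(64\alpha)$, which proves 1).

2) Let each group have $\lceil\theta m\rceil+r\le3\theta m$ variables, numbered $i=1,2,\dots$. Its patterns are the vectors $(i^k)_i$ for $k=0,\dots,r$, extended by zero outside the group. Then $M\ge r/(8\theta)$.

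Let $W_j$ consist of the other $r$ patterns in the group of $f_j$. Under $\mu_j$, all residual levels on that group vanish. For every $h$, the entries of $f_j-W_jh$ on the group are values of a nonzero polynomial of degree at most $r$. At least $\theta m$ of them are nonzero.

So $f_j$ is $(\theta,a)$-visible under $\mu_j$ for every $a$. By (C1), $n>M/(64\alpha)$, which proves 2). $\square$

## APPENDIX D
## PROOF OF THEOREM 5

*Proof:* Let $p_i^t$ be row $i$ of $[I,X_t]$, so that $1\le\|p_i^t\|\le\rho$. Put $u_i^t=p_i^t/\|p_i^t\|$. By (A2), the leverage at time $t$ is

$$\ell^t_{ij}=\gamma_{m+t}(u_i^t-u_j^t)+\gamma_{m+t}(u_i^t+u_j^t).$$

Because of the identity block, every nonzero vector $w=u_i^t\pm u_j^t$ satisfies $1/\rho\le\|w\|\le2$.

We verify the hypothesis of Lemma 3. Fix lists $(i_k)$ and $(j_l)$ and doubly substochastic matrices $U^t$, and put $R=\ln(2\rho)$. Let the random label $\Omega$ consist of three independent uniform choices: a sign, one of the $2K$ list positions, and a number $V\in[-R,R]$. If the position holds the index $i$, observe

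$$G=\pm e^Vp_i^N+\xi,$$

where $\xi$ is an independent standard Gaussian vector.

Given the sign and the position, this is a scalar Gaussian channel with amplitude at most $2\rho^2$. The chain rule and the Gaussian capacity bound give

$$\sum_t\mathrm I(\Omega;G_{m+t}\mid G_{<m+t})\le\mathrm I(\Omega;G)\le\ln(4K)+\tfrac12\ln(1+4\rho^4). \tag{D1}$$

Fix $t$. For each $k$ and $l$, each of the four choices of signs, and each $z\in[1/2,2\rho]$, pair two labels. One has position $k$ of the first list and $e^V=z/\|p^t_{i_k}\|$. The other has position $l$ of the second list and $e^V=z/\|p^t_{j_l}\|$. Both values of $V$ lie in $[-R,R]$. Give this ordered pair and its reversal the measure

$$\frac{U^t_{kl}}{8K}\cdot\frac{dz}{2Rz}.$$

The marginals of this symmetric measure are dominated by the law of $\Omega$. Complete it on the diagonal, and let $S$ be the resulting unordered pair, drawn independently of $\xi$. Given $\Omega$, the coordinate $G_{m+t}$ is independent of $(S,G_{<m+t})$. Hence

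$$\mathrm I(\Omega;G_{m+t}\mid G_{<m+t})=\mathrm I(\Omega,S;G_{m+t}\mid G_{<m+t})\ge\mathrm I(\Omega;G_{m+t}\mid G_{<m+t},S).$$

Let $g(s)=\mathrm I(B;\sqrt sB+\xi_1)$ for a fair bit $B\in\{0,1\}$. By the identity of [16], $g'$ is positive and nonincreasing. Thus $g'\ge c_0:=g'(4)>0$ on $[0,4]$.

Given an off-diagonal $S$, the label is uniform on two values. The first $m+t$ coordinates of the two signals differ by $\pm zw$, where $w=u^t_{i_k}\pm u^t_{j_l}$. By the chain rule, the information in coordinate $m+t$ is

$$g\big(z^2\|w\|^2\big)-g\big(z^2\|w\|^2(1-\gamma_{m+t}(w))\big).$$

This is nonnegative, and it is at least $c_0\gamma_{m+t}(w)$ when $1\le z\|w\|\le2$. For $w\ne0$, that range of $z$ lies in $[1/2,2\rho]$ and has measure $\ln2$ under $dz/z$. Summing over signs and orders gives

$$\mathrm I(\Omega;G_{m+t}\mid G_{<m+t})\ge\frac{c_0\ln2}{4KR}\sum_{k,l}U^t_{kl}\,\ell^t_{i_kj_l}.$$

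Together with (D1), this is the hypothesis of Lemma 3 with $A=O(\ln\rho\,\ln(K\rho))$. This proves (9).

Finally, let $t$ be flagged, and apply Lemma 4. For $c$ as in (B1),

$$\|[I,X_{t-1}]^Tc\|=\|[I,X_{t-1}-WH]^Tc\|\le\sqrt{t-1}\,\tau(c).$$

The $t$th term of (9) is therefore at least $\theta a^2/(2(a^2+N))$. Counting such terms gives the second claim. $\square$
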